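# Tight Error Floors for Hierarchical Federated Learning with Asynchronous Edge-Cloud Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical federated learning saves wide-area traffic by averaging client models at edge nodes. In the HiFL scheme of Wu et al., the cloud also mixes in each edge model as soon as it arrives. However, the convergence theorem for HiFL requires bounded gradients, and its error floor is exponential in the number of local steps and diverges as the learning rate tends to zero. For smooth strongly convex losses, we determine the worst-case floor of the last cloud model up to universal constants. The upper bound allows any arrival order, mixing weights and staleness. The answer depends on which moment of the client divergences is bounded, and it changes form at the second moment. From there on, switching between edges costs a logarithmic factor, even with exact gradients and identical edge losses. For unbiased arrivals we prove a smaller floor that vanishes with the learning rate. With exact gradients, this floor is also tight.

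**Index Terms.** Federated learning, asynchronous aggregation, client drift, last-iterate convergence, lower bounds.

## 1 Introduction

Federated learning (FL) trains one model on data held by many clients [2]. When the cloud is far away, communication becomes the main cost, and a layer of edge nodes can absorb most of it [3]. HiFL, the method underlying the HiFlash system of Wu et al. [1], averages synchronously within each edge and uses the asynchronous mixing rule of [4] at the cloud.

Consider $\beta$-smooth, $\mu$-strongly convex losses, learning rate $\eta$, $c$ local steps per round, and between $H_{\min}$ and $H_{\max}$ rounds per upload. Theorem 1 of [1] states that

$$
\mathbb E F(\omega_T)-F^*\le \kappa\,[F(\omega_0)-F^*]+(1-\kappa)\,\frac{V/(2\mu)+A_2\delta_{\max}+A_3\Delta}{1-(1-\eta\mu)^{cH_{\min}}}. \tag{1}
$$

Here $\kappa\in[0,1]$ decays geometrically in $T$, $V$ bounds the squared gradient norms, and $\delta_{\max}$ and $\Delta$ are the client-edge and edge-cloud divergences. With $\rho$ a Lipschitz constant of the losses, $A_2=\rho H_{\max}\big(((1+\eta\beta)^c-1)/\beta-\eta c\big)$ and $A_3=\eta cH_{\max}/2$.

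This bound leaves the accuracy of HiFL open. Strong convexity gives $F(\omega_0)-F^*\le V/(2\mu)$, so the right side of (1) is never below the initial error. Much sharper analyses exist for a single synchronous server [6]–[9]. They do not cover stale edge models, and they control at least a second moment of the client divergences, whereas $\delta_{\max}$ is a first moment. We show that both the moment and the switching between edges affect the answer.

Our contributions, all for the unmodified algorithm, are the following.

- We bound the error of the last cloud model for every schedule and every $\eta\le1/\beta$, without $V$ or $\rho$ (Theorem 1). One formula covers all moments $r\in[1,\infty]$ of the client divergences.
- For unbiased arrivals, we obtain a floor that vanishes with $\eta$ and does not depend on staleness (Theorem 2).
- We prove matching lower bounds (Theorem 3). For small $\eta$, the drift floor is of order $\beta(\eta c\delta)^2\cdot\beta/\mu$ under the divergence assumption of [1]. It is of order $\beta(\eta c\delta)^2(1+\ln(\beta/\mu))$ when every client divergence is at most $\delta$.

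Section 2 describes the model. Sections 3 and 4 state the upper and lower bounds. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Definition

Edge $m$ serves a finite set $\mathcal C^m$ of clients, with losses $F_k$ on a Euclidean space and positive weights $p_k$ summing to one. The edge losses and the global loss are

$$
F^m=\sum_{k\in\mathcal C^m}p_kF_k,\qquad F=\sum_{m=1}^MP_mF^m,
$$

where the positive weights $P_m$ also sum to one. We write $\omega^*$ for the minimizer of $F$ and $F^*=F(\omega^*)$.

### 2.2 HiFL Training Process

**1) Client-edge aggregation.** A *round* with input $x$ sets $X_{k,0}=x$ for each client of the edge and computes

$$
X_{k,j+1}=X_{k,j}-\eta\big(\nabla F_k(X_{k,j})+\xi_{k,j}\big)\quad(0\le j<c),\qquad x^+=\sum_kp_kX_{k,c}. \tag{2}
$$

The vectors $\xi_{k,j}$ are gradient noise, and $x^+$ is the output.

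**2) Edge-cloud aggregation.** In *job* $t$, edge $m_t$ runs $H_t\ge1$ rounds from $\omega_{t-1-\tau_t}$, where $0\le\tau_t<t$ is the staleness. It returns $y_t$, and the cloud sets

$$
\omega_t=(1-\alpha_t)\omega_{t-1}+\alpha_ty_t,\qquad\alpha_t\in[0,1]. \tag{3}
$$

We call $(\alpha_t,\tau_t,H_t)_t$ the *timing*. The timing and the arrival order $(m_t)_t$ form the *schedule*. Staleness-dependent weights are a special case, and discarding a stale model corresponds to $\alpha_t=0$.

The schedule is deterministic unless stated otherwise. With exact gradients, Theorem 1 holds along each run, so it also covers adaptive controllers such as that of HiFlash.

## 3 Convergence Analysis

### 3.1 Definitions and Assumptions

**Assumption 1** *(Smoothness and strong convexity).* Every $F_k$ is $\beta$-smooth and $\mu$-strongly convex, with $0<\mu<\beta$. The learning rate satisfies $0<\eta\le1/\beta$.

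**Assumption 2** *(Divergence of order $r\in[1,\infty]$).* For all $\omega$, $m$ and $k\in\mathcal C^m$,

$$
\|\nabla F_k(\omega)-\nabla F^m(\omega)\|\le\delta_k,\qquad\Big(\sum_{k\in\mathcal C^m}p_k\delta_k^r\Big)^{1/r}\le\delta,\qquad\|\nabla F^m(\omega)-\nabla F(\omega)\|^2\le\Delta .
$$

For $r=\infty$ the middle condition means $\max_k\delta_k\le\delta$. The divergence assumption of [1] is the case $r=1$, with $\delta=\delta_{\max}$.

**Assumption 3** *(Noise).* Order the local iterations job by job. Conditionally on all earlier iterations and on the current edge,

$$
\mathbb E\,\xi_{k,j}=0,\qquad\mathbb E\|\xi_{k,j}\|^2\le\sigma^2,\qquad\mathbb E\Big\|\sum_kp_k\xi_{k,j}\Big\|^2\le\bar\sigma^2 .
$$

One can always take $\bar\sigma=\sigma$. For $n$ equally weighted clients per edge with independent noise, one can take $\bar\sigma^2=\sigma^2/n$.

The next assumption is needed only for the second upper bound.

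**Assumption 4** *(Unbiased arrivals).* The timing is deterministic and the edges may be random. With $\mathcal F_{t-1}$ the history of the first $t-1$ jobs, $\sum_m\Pr(m_t=m\mid\mathcal F_{t-1})F^m=F$.

This holds for independent arrivals with probabilities $P_m$, the weighted form of the uniform participation assumed in [10].

**Definition 1** *(Contraction and drift factors).* Put $q=1-\eta\mu$ and

$$
R_0=1,\qquad R_t=(1-\alpha_t)R_{t-1}+\alpha_tq^{cH_t}R_{t-1-\tau_t}. \tag{4}
$$

Further, put

$$
\gamma=\frac{1-q^c}{\mu},\qquad b=\min\{\beta,1/\gamma\},\qquad\nu=b\gamma,\qquad\theta=\max\{0,2/r-1\},
$$

$$
\Phi_r=b\gamma^2\Big[(\beta/b)^\theta+\int_1^{b/\mu}s^{\theta-1}\,ds\Big]. \tag{5}
$$

The effective round length $\gamma$ is of order $\min\{\eta c,1/\mu\}$. We write $\Lambda(s)=1+\ln s$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants.

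**Table 1.** Order of $\Phi_r$. In the middle row the constants depend on $r$.

| Moment | $\beta\gamma\le1$ | $\beta\gamma>1$ |
|---|---|---|
| $r=1$ | $\beta^2\gamma^2/\mu$ | $1/\mu+\beta\gamma^2$ |
| $1<r<2$ | $\beta\gamma^2(\beta/\mu)^\theta$ | $\gamma[(\mu\gamma)^{-\theta}+(\beta\gamma)^\theta]$ |
| $r\ge2$ | $\beta\gamma^2\Lambda(\beta/\mu)$ | $\gamma\Lambda(1/(\mu\gamma))$ |

### 3.2 Convergence of HiFL

As in [1] and [5], we first compare a round with a virtual centralized run. Contractivity removes the exponential dependence on $c$.

**Lemma 1.** *Let Assumptions 1 and 3 hold. Consider a round run by any group of clients with weights $p_k$ summing to one, mean loss $f=\sum_kp_kF_k$, and $\sup\|\nabla F_k-\nabla f\|\le d_k$. Let $v_0=x$ and $v_{j+1}=v_j-\eta(\nabla f(v_j)+\sum_kp_k\xi_{k,j})$. Then, for $j\le c$,*

$$
\|X_{k,j}-v_j\|_{L^2}\le\gamma d_k+2\sigma\sqrt{\eta\gamma},\qquad
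\|x^+-v_c\|_{L^2}\le\nu\Big(\gamma\sum_kp_kd_k+2\sigma\sqrt{\eta\gamma}\Big).
$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumptions 1–3, for every schedule and every $T$,*

$$
\mathbb EF(\omega_T)-F^*\le\beta R_T^2\|\omega_0-\omega^*\|^2+C\Big[\frac\Delta\mu+\delta^2\Phi_r+\eta(\bar\sigma^2+\nu\sigma^2)\Lambda(\beta/\mu)\Big]. \tag{6}
$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let Assumptions 1–4 hold, with $\alpha_t\le\alpha\le1$ and $H_t\le H$ for all $t$. Put*

$$
\Gamma=\frac{1-q^{cH}}\mu,\qquad B=\min\{\beta,1/\Gamma\},\qquad\chi=\max\{\alpha,B\Gamma\}.
$$

*Then, for every staleness sequence and every $T$,*

$$
\mathbb EF(\omega_T)-F^*\le\beta R_T^2\|\omega_0-\omega^*\|^2+C\Big[\chi\Gamma\Delta\,\Lambda(B/\mu)+\delta^2\Phi_r+\eta(\chi\bar\sigma^2+\nu\sigma^2)\Lambda(\beta/\mu)\Big]. \tag{7}
$$

*Proof.* See Appendix C. ∎

When $c=1$, each edge acts as a single client, and the term $\delta^2\Phi_r$ can be dropped.

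**Remark 1** *(Effect of staleness).* Staleness enters (6) and (7) only through $R_T$. This rate is exact, since $\omega_T=R_T\omega_0$ when all losses equal $\frac\mu2\|\omega\|^2$ and $\sigma=0$.

If $\alpha_t\ge\alpha_{\min}$, $\tau_t\le\tau$ and $q^{cH_t}\le Q<1$, then

$$
R_T\le e^{-\lambda T},\qquad\lambda=\frac{\alpha_{\min}(1-Q)}{1+\alpha_{\min}\tau}. \tag{8}
$$

Indeed, $\lambda\tau\le1-Q$ gives $Qe^{\lambda\tau}\le Q/(1-\lambda\tau)\le Q+\lambda\tau$. Hence $1-\alpha_t+\alpha_tQe^{\lambda\tau}\le1-\lambda$, and (8) follows from (4) by induction.

**Remark 2** *(Vanishing error).* In Theorem 2, let $\tau_t\le\tau$, $\alpha_t=1/(\tau+1)$ and $H_t=H$. For large $T$, take $\eta=3(\tau+1)\ln T/(\mu cHT)$. By (7) and (8), the error is at most

$$
C\Big(\Delta+\frac{\bar\sigma^2}{cH}\Big)\frac{\Lambda(\beta/\mu)\ln T}{\mu T}+O\Big(\frac{\ln^2T}{T^2}\Big).
$$

The staleness and the client divergence affect only the second term.

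## 4 Tightness of the Bounds

Define the *floor* $\mathcal E=\limsup_{T\to\infty}\mathbb EF(\omega_T)-F^*$. The *constant timing* $(\alpha,\tau,H)$ has $\alpha_t=\alpha$, $\tau_t=\min\{\tau,t-1\}$ and $H_t=H$.

**Theorem 3.** *Let $\beta\ge2\mu$, $\eta\le1/\beta$, $c\ge2$ and $r\in[1,\infty]$. Fix any $\delta,\Delta,\sigma\ge0$, any $\alpha\in(0,1]$, and any integers $\tau\ge0$ and $H\ge1$. Each statement below holds for some problem satisfying Assumptions 1–3. Gradients are exact in (a)–(d), and all edge losses equal $F$ in (a) and (b).*

*(a) For every schedule with $R_T\to0$, we have $\mathcal E\gtrsim\delta^2b\gamma^2[(\beta/b)^\theta+(b/\mu)^\theta]$.*

*(b) For the timing $(\alpha,\tau,1)$ and some arrival order, $\mathcal E\gtrsim\delta^2\Phi_r$.*

*(c) For the timing $(\alpha,\tau,H)$ and some arrival order, $\mathcal E\ge\Delta/(2\mu)$.*

*(d) For the timing $(\alpha,0,H)$ and some arrivals satisfying Assumption 4, $\mathcal E\gtrsim\chi\Gamma\Delta\,\Lambda(B/\mu)$.*

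*(e) For the timing $(1,0,H)$ and $\bar\sigma=\sigma$, we have $\mathcal E\gtrsim\eta\sigma^2\Lambda(\beta/\mu)$.*

*Proof.* See Appendix D. ∎

**Remark 3** *(Worst-case floor).* In the parameter range of Theorem 3, with $\bar\sigma=\sigma$, the supremum of $\mathcal E$ over all problems and all schedules with $R_T\to0$ is

$$
\Theta\Big(\frac\Delta\mu+\delta^2\Phi_r+\eta\sigma^2\Lambda(\beta/\mu)\Big).
$$

Under the conditions of Theorem 2 with exact gradients, it is $\Theta(\chi\Gamma\Delta\Lambda(B/\mu)+\delta^2\Phi_r)$. Here part (b) applies because every arrival order is unbiased when the edge losses coincide.

**Remark 4** *(Staleness control).* For $r=1$, the bound in (a) is already of order $\delta^2\Phi_1$. No choice of weights, thresholds or round counts that keeps $R_T\to0$ can reduce this order.

**Remark 5** *(Client-edge association).* For $r=1$, $\sigma=0$ and $\beta\gamma\le1$, the worst-case floor is of order $(\Delta+(\beta\gamma)^2\delta^2)/\mu$. This agrees with the experimental finding in [1] that $\Delta$ matters most. The priority reverses when $\gamma\gg(\beta\mu)^{-1/2}$, because $\delta^2$ then has the larger coefficient.

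## 5 Related Work

### 5.1 Local Updates and Client Drift

The first-moment divergence and the exponential drift estimate behind (1) come from Wang et al. [5]. For one synchronous server and $r=\infty$, Woodworth et al. [6, Theorem 3] bound the error of an averaged iterate. Up to a logarithm, their drift term after $T$ rounds is $\beta\delta^2/(\mu T)^2$, which corresponds to $\beta\gamma^2\delta^2$ at $\gamma\approx1/(\mu T)$. The first estimate in Lemma 1 is a weighted form of their consensus bound.

The heterogeneous lower bounds in [6]–[8] measure divergence at the optimum. Like ours, they exploit clients with different Hessians. Patel et al. [9] give recent synchronous rates under second-order and uniform first-order heterogeneity. We know of no earlier tight bound for $r<2$, or of an earlier proof that switching among edges with equal losses costs a logarithm.

### 5.2 Asynchronous Aggregation

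The mixing rule (3) is due to Xie et al. [4], and the stability of delayed contractions is classical [11]. A heterogeneity floor under arbitrary arrivals also appears for asynchronous SGD [12]. It can be removed by unbiased participation [10], [13], by client memory [14], or by rescaling steps according to worker speeds [15]. These methods use update rules other than (3).

In the hierarchical setting, Mitra and Ulukus [16] analyze the staleness process and rely on [4] for convergence. Wang and Tan [17] study a different scheme, based on sequential submodel updates.

### 5.3 Last-Iterate Analysis

Our potential is a Moreau envelope whose parameter tracks the remaining optimization time. For SGD, this idea appears in Grimmer and Shen [18] and Condat and Richtárik [19]. It is closely related to the moving comparators of [20] and [21]. Logarithmic last-iterate losses are known for SGD [19], [22], so Theorem 3(e) is included only for completeness. Treating gradients at nearby points as an inexact oracle follows [23].

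What we add is an invariant that survives stale mixing, a reduction from low moments to the second moment, and constructions in which deterministic drift accumulates over many scales.

## 6 Conclusion

We determined the worst-case error floor of HiFL for smooth strongly convex losses, for every moment of the client divergences. Some finer questions remain open. The prefactor of the transient term is matched only up to a factor of order $\beta/\mu$, and the noise term only for $\alpha=1$ and $\bar\sigma=\sigma$. The logarithmic lower bounds in Theorem 3(b) and (d) use logarithmically many edge types, with one round per job in (b) and time-varying arrival probabilities in (d). We have not treated weakly convex losses.

## Appendix A: Proof of Lemma 1

In all appendices, $G_f=I-\eta\nabla f$ and $G_k=G_{F_k}$. Under Assumption 1 these maps are $q$-Lipschitz, and $F_k-\frac\mu2\|\cdot\|^2$ is convex and $(\beta-\mu)$-smooth.

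Put $e_{k,j}=X_{k,j}-v_j$ and $\bar\xi_j=\sum_kp_k\xi_{k,j}$. Then

$$
e_{k,j+1}=G_kX_{k,j}-G_kv_j-\eta(\nabla F_k-\nabla f)(v_j)-\eta(\xi_{k,j}-\bar\xi_j).
$$

So $a_j=\|e_{k,j}\|_{L^2}$ satisfies $a_{j+1}^2\le(qa_j+\eta d_k)^2+4\eta^2\sigma^2$. With $\gamma_j=\eta\sum_{i<j}q^i\le\gamma$, induction gives $a_j\le\gamma_jd_k+2\sigma\sqrt{\eta\gamma_j}$. This is the first claim.

The mean $\bar e_j=\sum_kp_ke_{k,j}$ satisfies

$$
\bar e_{j+1}=q\bar e_j-\eta\sum_kp_k\big[\nabla F_k(X_{k,j})-\nabla F_k(v_j)-\mu e_{k,j}\big].
$$

Each bracket has norm at most $\beta\|e_{k,j}\|$. Hence $\|\bar e_c\|_{L^2}\le\beta\gamma\max_j\sum_kp_k\|e_{k,j}\|_{L^2}$. The triangle inequality gives the same bound with $1$ in place of $\beta\gamma$. Since $\nu=\min\{1,\beta\gamma\}$, the second claim follows. ∎

## Appendix B: Proof of Theorem 1

Assume $F^*=0$. Power means increase with $r$, so we may also assume $r\le2$.

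### B.1 A Family of Envelopes

For a *scale* $z\in(0,1/\mu)$, write $w=1-\mu z$ and

$$
\Psi_z(x)=\min_u\Big\{F(u)+\frac w{2z}\|x-u\|^2\Big\}.
$$

This Moreau envelope is convex and $(w/z)$-smooth, and its minimizer $\operatorname{prox}_z(x)$ is $1$-Lipschitz in $x$ [24, Ch. 12]. It is nonincreasing in $z$, and $\Psi_z(\omega^*)=0$.

**Lemma 2.** *(a) For all $x,u$, we have $F(x)\le2F(u)+\beta\|x-u\|^2$. In particular, $F\le2\Psi_{1/(2\beta)}$.*

*(b) If $0<z^-<z$ and $w^-=1-\mu z^-$, then*

$$
\Psi_z(x+e)\le\Psi_{z^-}(x)+\frac{ww^-}{2(z-z^-)}\|e\|^2 .
$$

*(c) Let $z^+=z+\eta w$, so that $1-\mu z^+=qw$, and let $u=\operatorname{prox}_{z^+}(x)$. Suppose that, for some real $\epsilon$ and $A$,*

$$
\|y-u\|^2+2\eta(F(y)-F(u))\le q\|x-u\|^2+2\eta(\epsilon+A\|y-u\|).
$$

*Then $\Psi_z(y)\le\Psi_{z^+}(x)+\eta w(\epsilon/z^++A^2/2)$.*

*Proof.* (a) Combine smoothness, $\|\nabla F(u)\|^2\le2\beta F(u)$ and Young's inequality. At $z=1/(2\beta)$ we have $w/(2z)\ge\beta/2$.

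(b) Use $\|a+e\|^2/(s+s')\le\|a\|^2/s+\|e\|^2/s'$ with $s=z^-/w^-$ and $s'=z/w-s=(z-z^-)/(ww^-)$.

(c) Put $\lambda=\eta w/z^+$ and $D=\|y-u\|$. Testing $\Psi_z(y)$ at $\lambda y+(1-\lambda)u$ and using strong convexity gives

$$
\Psi_z(y)\le F(u)+\lambda(F(y)-F(u))-\frac\mu2\lambda(1-\lambda)D^2+\frac w{2z}(1-\lambda)^2D^2 .
$$

Insert the hypothesis, multiplied by $w/(2z^+)$. Since $1-\lambda=z/z^+$ and $\mu z+w=1$, this yields

$$
\Psi_z(y)\le\Psi_{z^+}(x)+\eta w\Big[\frac\epsilon{z^+}+\frac{AD}{z^+}-\frac{D^2}{2(z^+)^2}\Big].
$$

The last two terms in the bracket sum to at most $A^2/2$. ∎

### B.2 One Round under a Second Moment

**Lemma 3.** *Let $\mathsf A$ denote averaging over any probability distribution of pairs $(F_k,X_k)$, with losses as in Assumption 1 and square-integrable points. Put $f=\mathsf AF_k$, $Y_k=G_kX_k$, $\bar X=\mathsf AX_k$, $\bar Y=\mathsf AY_k$, and*

$$
\mathcal V=\mathsf A\|X_k-\bar X\|^2,\qquad\mathcal W=\mathsf A\|Y_k-\bar Y\|^2 .
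$$

*With $\epsilon=\beta\mathcal V/2$, for all $u$,*

$$
\|\bar Y-u\|^2+2\eta(f(\bar Y)-f(u))\le q\|\bar X-u\|^2+2\eta\epsilon, \tag{9}
$$

$$
\|\bar Y-G_fu\|^2\le q\|\bar X-u\|^2+2\eta\epsilon. \tag{10}
$$

*If $\sup\|\nabla F_k-\nabla f\|\le d_k$ and $\mathsf Ad_k^2\le d^2$, both inequalities also hold with*

$$
\epsilon=d\sqrt{\mathcal W}+\frac{q\mathcal V-\mathcal W}{2\eta},
$$

*and this number is nonnegative.*

*Proof. First choice of $\epsilon$.* Smoothness and strong convexity at $X_k$ give

$$
F_k(\bar Y)-F_k(u)\le\langle\nabla F_k(X_k),\bar Y-u\rangle+\tfrac\beta2\|\bar Y-X_k\|^2-\tfrac\mu2\|X_k-u\|^2 .
$$

Averaging, we obtain

$$
f(\bar Y)-f(u)\le\tfrac1\eta\langle\bar X-\bar Y,\bar Y-u\rangle+\tfrac\beta2(\|\bar Y-\bar X\|^2+\mathcal V)-\tfrac\mu2\|\bar X-u\|^2 .
$$

Expanding the inner product into squared distances and using $\eta\beta\le1$ proves (9).

Next put $e_k=X_k-u$ and $g_k=\nabla F_k(X_k)-\nabla F_k(u)-\mu e_k$, with means $\bar e$ and $\bar g$. Then $\bar Y-G_fu=q\bar e-\eta\bar g$. Cocoercivity gives $\langle g_k,e_k\rangle\ge\|g_k\|^2/(\beta-\mu)$, so

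$$
-2\langle g_k,\bar e\rangle\le-\frac{\|g_k\|^2}{\beta-\mu}+(\beta-\mu)\|e_k-\bar e\|^2 .
$$

Since $\eta(\beta-\mu)\le q$, it follows that $\|q\bar e-\eta\bar g\|^2\le q^2\|\bar e\|^2+\eta\beta\mathcal V$. This proves (10).

*Second choice of $\epsilon$.* Apply (9) to each client alone, where $\epsilon=0$, and average:

$$
\|\bar Y-u\|^2+\mathcal W+2\eta(\mathsf AF_k(Y_k)-f(u))\le q\|\bar X-u\|^2+q\mathcal V .
$$

By convexity,

$$
\mathsf AF_k(Y_k)\ge f(\bar Y)+\mathsf A\langle(\nabla F_k-\nabla f)(\bar Y),Y_k-\bar Y\rangle\ge f(\bar Y)-d\sqrt{\mathcal W}.
$$

This proves (9).

For (10), put $h_k=(\nabla F_k-\nabla f)(u)$. We have $\|Y_k-G_fu+\eta h_k\|\le q\|X_k-u\|$. Square and average, and use $\mathsf A\langle Y_k-G_fu,h_k\rangle=\mathsf A\langle Y_k-\bar Y,h_k\rangle\ge-d\sqrt{\mathcal W}$.

Finally, $\|Y_k-G_f\bar X\|\le q\|X_k-\bar X\|+\eta d_k$ implies $\sqrt{\mathcal W}\le q\sqrt{\mathcal V}+\eta d$. Hence $\mathcal W-q\mathcal V\le\mathcal W-q^2\mathcal V\le2\eta d\sqrt{\mathcal W}$, so $\epsilon\ge0$. ∎

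Now consider a round whose clients satisfy $\sum_kp_kd_k^2\le d^2$, and put $S=\gamma d^2+\eta\sigma^2$. Attach the index $j$ to the quantities of Lemma 3 at local step $j$, so that $\bar X_{j+1}=\bar Y_j-\eta\bar\xi_j$. Use the first choice of $\epsilon_j$ if $\beta\gamma\le1$, and the second otherwise. Then, for $j\le c$,

$$
\mathbb E\mathcal V_j\le5\gamma S,\qquad\eta\sum_{i<j}q^{j-1-i}\,\mathbb E\epsilon_i\le3\nu\gamma S. \tag{11}
$$

The first inequality follows from Lemma 1 and Cauchy–Schwarz. It implies the second when $\beta\gamma\le1$. When $\beta\gamma>1$, use $\mathbb E\mathcal W_i\le\mathbb E\mathcal V_{i+1}\le\mathbb E\mathcal W_i+\eta^2\sigma^2$ to get

$$
\mathbb E\epsilon_i\le\big(\sqrt5+\tfrac12\big)S+\frac{q\,\mathbb E\mathcal V_i-\mathbb E\mathcal V_{i+1}}{2\eta}.
$$

The last terms telescope to a nonpositive number in the weighted sum, because $\mathcal V_0=0$.

**Lemma 4.** *If the mean loss $f$ of such a round satisfies $\sup\|\nabla f-\nabla F\|^2\le\Delta$, then*

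$$
\mathbb E\Psi_z(x^+)\le\mathbb E\Psi_{z+\gamma w}(x)+\gamma w\Big[\frac\Delta2+\frac{3\nu S+\eta\bar\sigma^2}z\Big], \tag{12}
$$

$$
\mathbb E\Psi_z(x^+)\le\mathbb E\Psi_{z+\gamma w}(x)+\gamma(\Delta+d^2)+\frac{\eta\sigma^2}2\Big(1+\frac\eta z\Big)\ln\frac1{\mu z}. \tag{13}
$$

*Proof.* Let $w_i=q^iw$ and $z_i=(1-w_i)/\mu$. Then $z_{i+1}=z_i+\eta w_i$ and $z_c=z+\gamma w$.

The function $f-F$ is $\sqrt\Delta$-Lipschitz, so (9) gives the hypothesis of Lemma 2(c) with $A=\sqrt\Delta$. By smoothness of the envelope, the centered noise adds at most $w_i\eta^2\bar\sigma^2/(2z_i)$ in expectation. For $i=c-1-j$ we therefore have

$$
\mathbb E\Psi_{z_i}(\bar X_{j+1})\le\mathbb E\Psi_{z_{i+1}}(\bar X_j)+\eta w_i\Big[\frac\Delta2+\frac{\mathbb E\epsilon_j+\eta\bar\sigma^2/2}z\Big].
$$

Summing and using (11) proves (12).

For (13), apply the same argument to each client alone, with $\epsilon=0$ and $A=\sqrt\Delta+d_k$. The total noise cost is $\frac{\eta\sigma^2}2\sum_i(z_{i+1}-z_i)/z_i$, and

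$$
\frac{z_{i+1}-z_i}{z_i}\le\Big(1+\frac\eta z\Big)\ln\frac{z_{i+1}}{z_i}.
$$

Average over clients and use convexity of $\Psi_z$. ∎

### B.3 Merging the Most Divergent Clients

**Lemma 5.** *Let $\pi\in(0,1]$, $d^2=\pi^{-\theta}\delta^2$ and $S=\gamma d^2+\eta\sigma^2$. For every round of HiFL there is a merged round with the same input, mean loss and noise bounds, whose divergences have second moment at most $d^2$. Its output $\tilde x^+$ satisfies*

$$
\mathbb E\|x^+-\tilde x^+\|^2\le8\pi\nu^2\gamma S .
$$

*Proof.* Let $\mathcal K$ consist of the clients with the largest $\delta_k$, of total weight $\pi$. If necessary, split one client into two copies with the same loss and noise. Replace $\mathcal K$ by one client of weight $\pi$, whose loss and noise are the weighted means over $\mathcal K$.

The new client has divergence at most $\bar\delta=\pi^{-1}\sum_{k\in\mathcal K}p_k\delta_k$, and so does every remaining client. By Jensen's inequality, $\bar\delta\le\pi^{-1/r}\delta$ and the $r$-th moment has not increased. The new second moment is therefore at most $\bar\delta^{2-r}\delta^r\le d^2$.

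Apply Lemma 1 to the group $\mathcal K$, with weights $p_k/\pi$ and $d_k=\delta_k+\bar\delta$. Its virtual run is the run of the new client. Thus

$$
\|x^+-\tilde x^+\|_{L^2}\le2\pi\nu\big(\gamma\bar\delta+\sigma\sqrt{\eta\gamma}\big).
$$

Square this and use $\pi\bar\delta^2\le d^2$. ∎

### B.4 Completion of the Proof

*Step 1: the initial point.* For fixed noise vectors, a round is $q^c$-Lipschitz in its input. Two runs with the same schedule and noise vectors therefore satisfy

$$
\|\omega_T-\omega_T'\|\le R_T\|\omega_0-\omega_0'\|. \tag{14}
$$

Take $\omega_0'=\omega^*$. This second run also satisfies Assumption 3. By Lemma 2(a), it suffices to prove the theorem when $\omega_0=\omega^*$, which we now assume.

*Step 2: one round.* Put $z_*=1/(2b)\ge\gamma/2$. For $z\in[z_*,1/\mu)$, define

$$
S(z)=\gamma\delta^2(z/z_*)^\theta+\eta\sigma^2,\qquad N(z)=\nu S(z)+\eta\bar\sigma^2,\qquad K(z)=z\Delta+N(z).
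$$

Apply Lemma 5 with $\pi=z_*/z$. Since $\pi\nu=\gamma/(2z)$,

$$
\mathbb E\|x^+-\tilde x^+\|^2\le4\gamma^2\nu S(z)/z. \tag{15}
$$

Let $z^-=z-\gamma w/4$. Then $z^-\ge z/2$ and $w\le w^-\le5w/4$, so Lemma 2(b) gives

$$
\mathbb E\Psi_z(x^+)\le\mathbb E\Psi_{z^-}(\tilde x^+)+10\gamma w\nu S(z)/z. \tag{16}
$$

Apply (12) to the merged round at scale $z^-$. Since $z^-+\gamma w^-\ge\hat z:=z+\frac34\gamma w$, we get $\mathbb E\Psi_z(x^+)\le\mathbb E\Psi_{\hat z}(x)+C\gamma wK(z)/z$. The function $K$ is nondecreasing and $\hat z\le5z/2$. Hence, for a universal $C_1$,

$$
\mathbb E\Psi_z(x^+)\le\mathbb E\Psi_{\hat z}(x)+C_1\int_z^{\hat z}K(s)\frac{ds}s. \tag{17}
$$

*Step 3: the invariant.* Put $U(z)=C_1\int_z^{1/\mu}K(s)\,ds/s$. Call a random model $x$ *admissible* if

$$
\mathbb E\Psi_z(x)\le U(z)\qquad\text{for all }z\in[z_*,1/\mu).
$$

The model $\omega^*$ is admissible. Rounds preserve admissibility by (17). Convex combinations preserve it because every $\Psi_z$ is convex. So all cloud models and all round inputs are admissible, whatever the staleness.

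Using $\int_1^{2b/\mu}s^{\theta-1}ds\le1+2\int_1^{b/\mu}s^{\theta-1}ds$, we find

$$
U(z_*)\lesssim\frac\Delta\mu+\delta^2\Phi_r+\eta(\bar\sigma^2+\nu\sigma^2)\Lambda(\beta/\mu).
$$

*Step 4: from envelopes to the loss.* If $\beta\gamma\le1$, then $z_*=1/(2\beta)$ and $\mathbb EF(\omega_T)\le2U(z_*)$.

If $\beta\gamma>1$, take any round and merge with $\pi=1/(\beta\gamma)$. Then $S=\gamma\delta^2(\beta\gamma)^\theta+\eta\sigma^2\le\delta^2\Phi_r+\eta\sigma^2$. Lemmas 2 and 5 give

$$
\tfrac12\mathbb EF(x^+)\le\mathbb E\Psi_{1/(2\beta)}(x^+)\le\mathbb E\Psi_{1/(4\beta)}(\tilde x^+)+16S .
$$

Apply (13) at $z=1/(4\beta)$, where $z+\gamma w\ge3\gamma/4\ge z_*$. This yields

$$
\mathbb EF(x^+)\lesssim U(z_*)+\gamma\Delta+\delta^2\Phi_r+\eta\sigma^2\Lambda(\beta/\mu). \tag{18}
$$

Every cloud model is a convex combination of $\omega^*$ and round outputs, so it obeys the same bound. Since $\gamma<1/\mu$ and $\nu=1$ in this case, (6) follows. ∎

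## Appendix C: Proof of Theorem 2

We keep the notation of Appendix B and again reduce to $\omega_0=\omega^*$. Its estimates for a round hold conditionally on the edge. Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

Fix a job $t$ and a scale $z\ge\max\{z_*,\Gamma\}$. Put

$$
\Gamma_t=\frac{1-q^{cH_t}}\mu\le\Gamma,\qquad N=N(z),\qquad D=\Gamma\Delta+N,\qquad v_i=G_F^i\,\omega_{t-1-\tau_t}.
$$

The points $v_i$ are $\mathcal F_{t-1}$-measurable. Merged rounds use $\pi=z_*/z$ and start from the actual round input.

**Lemma 6.** *Let $X$ be an actual round output of job $t$, or one of the means $\bar X_j$, $\bar Y_{j-1}$ in a merged round of that job. If $X$ is reached $i$ local steps after the start of the job, then $\mathbb E\|X-v_i\|^2\le37\Gamma_tD$.*

*Proof.* Let $v_i'=G_{F^{m_t}}^i\omega_{t-1-\tau_t}$. Contractivity gives $\|v_i'-v_i\|\le\Gamma_t\sqrt\Delta$.

Let $a_n$ be the $L^2$ distance between $v'_{nc}$ and the edge model after $n$ rounds. By (10) and (11), the next merged round satisfies

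$$
\mathbb E\|\bar X_j-v'_{nc+j}\|^2\le q^ja_n^2+6\gamma N. \tag{19}
$$

The same bound holds for $\bar Y_{j-1}$, which is the conditional mean of $\bar X_j$.

By (15), $a_{n+1}\le(q^ca_n^2+6\gamma N)^{1/2}+2\gamma\sqrt{N/\Gamma_t}$. Therefore

$$
a_{n+1}^2\le q^ca_n^2+6\gamma N+4\gamma a_{n+1}\sqrt{N/\Gamma_t}.
$$

Let $a=\max_na_n$. Since $a_0=0$ and $\gamma\sum_{n<H_t}q^{cn}=\Gamma_t$, we get $a^2\le6\Gamma_tN+4a\sqrt{\Gamma_tN}$, and so $a^2\le27\Gamma_tN$. With (19), this gives $\|X-v_i\|_{L^2}\le\Gamma_t\sqrt\Delta+6\sqrt{\Gamma_tN}$. Cauchy–Schwarz finishes the proof. ∎

**Case 1: $\beta\Gamma\ge1/2$.** Here $\chi\ge1/2$. Put $h=F^{m_t}-F$, and repeat the proof of (12) for the merged round at scale $z^-$. At each step, (9) allows us to apply Lemma 2(c) with

$$
A=0,\qquad\epsilon=\epsilon_j+\zeta_j,\qquad\zeta_j=h(\operatorname{prox}\bar X_j)-h(\bar Y_j),
$$

where $\operatorname{prox}$ is the deterministic proximal map used at that step.

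Let $i$ be the local step index of $\bar X_j$ within the job. By Assumption 4, $h(\operatorname{prox}v_i)-h(v_{i+1})$ has mean zero. Since $h$ is $\sqrt\Delta$-Lipschitz and $\operatorname{prox}$ is $1$-Lipschitz, Lemma 6 gives

$$
\mathbb E\zeta_j\le2\sqrt{37\Gamma\Delta D}\le13D .
$$

Thus $\Delta/2$ in (12) can be replaced by $13D/z^-$ when $z\ge\max\{z_*,\Gamma\}$. At smaller scales we keep the original estimate. So (17) holds, with a larger universal constant, for

$$
K(z)=\min\{z,\Gamma\}\Delta+N(z).
$$

The contribution of $\Delta$ to $U(z_*)$ is now at most $C\Gamma\Delta\Lambda(B/\mu)$. Steps 3 and 4 apply unchanged, and $\gamma\Delta\le\Gamma\Delta$ in (18). This proves (7).

**Case 2: $\beta\Gamma<1/2$.** Now $b=B=\beta$ and $z_*=1/(2\beta)>\Gamma$. Put

$$
K(z)=\chi(\Gamma\Delta+\eta\bar\sigma^2)+\nu S(z),
$$

so that $\chi D\le K(z)$.

In a merged round, let $Z_j=\mathbb E_{t-1}\bar X_j$. Apply (9), with the first choice of $\epsilon$, to the average $\mathsf A=\mathbb E_{t-1}\sum_kp_k$. Its mean loss is $F$ by Assumption 4, and its two mean points are $Z_j$ and $Z_{j+1}$. By (11) and Lemma 6,

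$$
\mathbb E\epsilon=\tfrac\beta2\,\mathbb E\big[\mathcal V_j+\|\bar X_j-Z_j\|^2\big]\le\tfrac\beta2\big[5\gamma S(z)+37\Gamma D\big]\lesssim K(z).
$$

Apply Lemma 2(c) with $A=0$ along $Z_0,\dots,Z_c$. By Jensen's inequality, (15) and hence (16) also hold for conditional means. So (17) holds for the pair $(\mathbb E_{t-1}x,\mathbb E_{t-1}x^+)$ with the present $K$. Chaining the $H_t$ rounds gives

$$
\mathbb E\Psi_z(\mathbb E_{t-1}y_t)\le\mathbb E\Psi_{z^\dagger}(\omega_{t-1-\tau_t})+C\int_z^{z^\dagger}K(s)\frac{ds}s,
$$

where $1-\mu z^\dagger=w(1-\frac34\mu\gamma)^{H_t}$. Concavity of $s\mapsto1-(1-s)^{H_t}$ shows that $\frac34w\Gamma_t\le z^\dagger-z\le\Gamma_t\le z$.

Smoothness and convexity of $\Psi_z$ give

$$
\mathbb E\Psi_z(\omega_t)\le(1-\alpha_t)\mathbb E\Psi_z(\omega_{t-1})+\alpha_t\mathbb E\Psi_z(\mathbb E_{t-1}y_t)+\frac{\alpha_t^2w}{2z}\,\mathbb E\|y_t-\mathbb E_{t-1}y_t\|^2 .
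$$

By Lemma 6 and $\alpha_tD\le K(z)$, the last term is at most $C\alpha_t\int_z^{z^\dagger}K(s)\,ds/s$. For a large enough universal $C_1$, induction on $t$ shows that every $\omega_t$ is admissible for the present $K$. Therefore $\mathbb EF(\omega_T)\le2U(z_*)$, which gives (7). ∎

## Appendix D: Proof of Theorem 3

All global losses below have minimum zero at the origin, and all runs start there.

For $s\in[\mu,\beta]$, put $\gamma_j(s)=\eta\sum_{i<j}(1-\eta s)^i$ and $\gamma(s)=\gamma_c(s)$. Then $\gamma(\mu)=\gamma$ and $(1-\eta s)^c=1-s\gamma(s)$. For $s<s'$, subtracting the recursions for $\gamma_j$ gives

$$
\gamma(s)-\gamma(s')=(s'-s)\,\eta\sum_{j<c}(1-\eta s)^{c-1-j}\gamma_j(s').
$$

Both factors in the sum are nondecreasing in $j$, and $(j/c)\gamma(s')\le\gamma_j(s')\le\gamma(s')$. By Chebyshev's sum inequality and $c\ge2$,

$$
\tfrac14(s'-s)\gamma(s)\gamma(s')\le\gamma(s)-\gamma(s')\le(s'-s)\gamma(s)\gamma(s'). \tag{20}
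$$

In particular, $1/\gamma(s)\le1/\gamma+s$, so $\gamma/3\le\gamma(s)\le\gamma$ whenever $s\le2b$.

### D.1 A Two-Dimensional Block

Fix $\varepsilon\in[\mu/b,1]$. Put $\lambda=\max\{\mu,\varepsilon b/2\}$ and $b_0=b/2$. Then $\varepsilon b/2\le\lambda\le\varepsilon b$ and $\lambda+b_0\le\beta$. Choose

$$
(p,\vartheta^2)=\begin{cases}(\varepsilon,\,1/2),&r<2,\\(1,\,\varepsilon/2),&r\ge2,\end{cases}\qquad\vartheta'=\sqrt{1-\vartheta^2},\qquad a=\frac{\delta p^{-1/r}}9,
$$

with $\vartheta>0$. In both cases $p\vartheta^2=\varepsilon/2$ and $pa^2=\delta^2\varepsilon^{-\theta}/81$.

Let $\psi(0)=0$, and let $\psi'(s)$ be $b_0s$ clipped to $[-2a,2a]$. Define

$$
f_0(x,y)=\tfrac\lambda2(x^2+y^2),\qquad f_\pm(x,y)=f_0(x,y)+\psi(\vartheta x\mp\vartheta'y)\mp ay .
$$

Give $f_+,f_-,f_0$ the weights $p/2,p/2,1-p$, omitting $f_0$ if $p=1$, and call their mean $f$. These losses satisfy Assumption 1. Their divergences are at most $6a$, $6a$ and $3pa$, so their $r$-th power mean is at most $9p^{1/r}a=\delta$.

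Start a round at $(x,0)$ with $x\in I=[0,a/(b_0\vartheta)]$. For clients $\pm$, the argument $s_j$ of $\psi$ starts at $\vartheta x$ and obeys

$$
s_{j+1}=(1-\eta(\lambda+b_0))s_j-\eta a\vartheta' .
$$

It stays in $[-a/b_0,a/b_0]$, so clipping never occurs. On this region the Hessian of $f_\pm$ has eigenvalue $\lambda+b_0$ along $(\vartheta,\mp\vartheta')$ and eigenvalue $\lambda$ in the orthogonal direction.

Write $\gamma'=\gamma(\lambda)$ and $\gamma''=\gamma(\lambda+b_0)$. Diagonalizing and averaging shows that the output is $(\varrho x+\iota,0)$, where

$$
1-\varrho=(1-p\vartheta^2)\lambda\gamma'+p\vartheta^2(\lambda+b_0)\gamma'',\qquad\iota=pa\vartheta\vartheta'(\gamma'-\gamma'').
$$

Here $\varrho\ge0$ and $p\vartheta^2b_0\gamma''\le1-\varrho\le\frac54\varepsilon\nu$. By (20), $\iota\le pa\vartheta\gamma''\le(1-\varrho)a/(b_0\vartheta)$, so the round preserves $I\times\{0\}$.

The lower bound in (20) gives $\iota^2\gtrsim\delta^2\varepsilon^{1-\theta}\nu^2\gamma^2$. Consequently,

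$$
x\gtrsim\frac\iota{\varepsilon\nu}\quad\Longrightarrow\quad f(x,0)\ge\frac\lambda2x^2\gtrsim\delta^2b\gamma^2\varepsilon^{-\theta}. \tag{21}
$$

Call this block *active*. In an *inactive* block, all clients hold $f$. A round then multiplies $x\in I$ by $(1-\eta(\lambda+p\vartheta^2b_0))^c$, which lies in $[0,1]$ and is also at least $1-\frac54\varepsilon\nu$.

### D.2 Proof of (a)

Make all edges identical. The fixed point of their round map is stationary under every schedule. By (14), HiFL converges to it whenever $R_T\to0$.

For one active block with $\varepsilon=\mu/b$, the fixed point has $x=\iota/(1-\varrho)$. Thus (21) gives $\mathcal E\gtrsim\delta^2b\gamma^2(b/\mu)^\theta$. This proves (a) unless $r<2$ and $\beta\gamma\ge4$.

In that remaining case, take $p=1/(\beta\gamma)$ and $a=\delta p^{-1/r}/3$. On the real line, let $F(x)=\frac\mu2x^2+\psi_1(x)$, where $\psi_1(0)=0$ and $\psi_1'(x)$ is $(\beta-\mu)x$ clipped to $[-a/2,a/2]$. Use two clients,

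$$
F(x)-ax\ \text{ with weight }p,\qquad F(x)+\frac{pa}{1-p}\,x\ \text{ with weight }1-p .
$$

They satisfy Assumption 2. Starting from zero, the first client ends at or above $\gamma a/2$. The second never goes below its minimizer $-pa/((1-p)\beta)$. The round output is therefore at least $pa(\gamma/2-1/\beta)\ge a/(4\beta)$.

The round map is a nondecreasing contraction, so its fixed point is also at least $a/(4\beta)$. Hence

$$
\mathcal E\ge\frac{a^2}{32\beta}\gtrsim\delta^2\gamma(\beta\gamma)^\theta=\delta^2b\gamma^2(\beta/b)^\theta .
$$

The worse of the two problems proves (a).

### D.3 Proof of (b)

Let $J=\lfloor\log_8(b/\mu)\rfloor$. If $J=0$, part (a) suffices. Otherwise take the direct sum of $J$ blocks with $\varepsilon_i=8^{-i}$, $1\le i\le J$. An edge of *type $i$* has block $i$ active and all other blocks inactive. All edge losses coincide, and Assumption 2 holds. Use $\tau+1$ copies of each type, and assign job $t$ to copy $t\bmod(\tau+1)$. Then no edge runs two jobs at once.

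Put $\ell=\tau+1/\alpha$ and $L_i=1/(\varepsilon_i\nu)\ge8$. Fix an integer period larger than $4L_J\ell$, and let $T$ be any positive multiple of it. Define the *age* of job $t\le T$ as $T-t+1+\tau$. Give type $i$ to the jobs with age in $(L_i\ell/2,\,4L_i\ell]$. These intervals are disjoint, and the assignment can be repeated in every period. All other jobs get type 1.

The first coordinate of block $i$ satisfies

$$
x_t=(1-\alpha)x_{t-1}+\alpha\big(\varrho_tx_{t-1-\tau_t}+\iota_i\mathbf 1\{\text{job }t\text{ has type }i\}\big),\qquad\varrho_t\ge1-\frac5{4L_i}.
$$

Expand this recursion with a backward random walk from $T$. At $t$, the walk moves to $t-1$ with probability $1-\alpha$. Otherwise it *uses* job $t$ and moves to $t-1-\tau_t$. All terms are nonnegative, so

$$
x_T\ge\iota_i\sum_{n\ge1}\Big(1-\frac5{4L_i}\Big)^{n-1}\Pr(\text{the }n\text{-th job used has type }i).
$$

For ages up to $T$, the age of the $n$-th job used is distributed as a sum of $n$ independent copies of $\tau+\mathrm{Geom}(\alpha)$. This sum has mean $n\ell$ and variance at most $n\ell^2$.

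For $L_i\le n\le2L_i$, Chebyshev's inequality places the sum in $(n\ell/2,3n\ell/2)$ with probability at least $1-4/n\ge1/2$. The job then has type $i$. There are at least $L_i/2$ such integers $n$, and each has a discount factor of at least $e^{-3}$. Thus $x_T\gtrsim\iota_iL_i$.

This holds for all blocks at the same time $T$. By (21),

$$
F(\omega_T)\gtrsim\delta^2b\gamma^2\sum_{i=1}^J8^{i\theta}\ge\frac{\delta^2b\gamma^2}{14}\int_1^{b/\mu}s^{\theta-1}ds .
$$

Taking the worse of this problem and the one from (a) proves (b).

### D.4 Proof of (c)

Use single-client edges with losses $\frac\mu2x^2\pm\sqrt\Delta\,x$, each sign having total weight $1/2$. Let the two signs arrive in alternating runs whose lengths tend to infinity. All models stay in $[-\sqrt\Delta/\mu,\sqrt\Delta/\mu]$. During a run, the distance to $\mp\sqrt\Delta/\mu$ obeys recursion (4), so it decays geometrically as in (8). Hence $\mathcal E=\Delta/(2\mu)$.

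### D.5 Proof of (d) and (e)

We treat the two terms of $\chi=\max\{\alpha,B\Gamma\}$ separately.

*The term $B\Gamma$.* Take the construction for (b) with $r=\infty$ and $\tau=0$, and with $(cH,\Gamma,B,\sqrt\Delta)$ in place of $(c,\gamma,b,\delta)$. If $J=0$, take the single block from (a). Turn the two clients of each type into two single-client edges of equal weight. For every job, choose between the two edges of the scheduled type by a fair coin. Assumption 4 then holds.

We check that clipping still never occurs. In each block, consider the box $|x|\le X$, $|y|\le Y$, where

$$
X=\frac{ab_0\vartheta\vartheta'}{\lambda(\lambda+b_0)},\qquad Y=\frac{a(\lambda+b_0\vartheta^2)}{\lambda(\lambda+b_0)}.
$$

Since $b_0\vartheta^2\le\lambda/2$, we have $b_0(\vartheta X+Y)\le2a$, so the losses are quadratic on the box. There, $G_{f_+}$ is affine with nonnegative matrix entries and nonnegative offset, and it fixes $(X,Y)$. It therefore preserves the box. So does $G_{f_-}$ by symmetry, and so does their average $G_f$.

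All job maps are thus affine along the run, and $\mathbb E\omega_t$ follows the deterministic trajectory of the original construction. Jensen's inequality gives $\mathcal E\gtrsim\Delta B\Gamma^2\Lambda(B/\mu)$.

*The term $\alpha$.* Let $J=\lfloor\log_2(B/\mu)\rfloor$. For $J\ge1$, take

$$
F(x)=\sum_{i=1}^J\frac{\lambda_i}2x_i^2,\qquad\lambda_i=2^{-i}B,\qquad L_i=\frac1{\alpha\lambda_i\Gamma}\ge2 .
$$

A job of type $i$ uses one of the two single-client edges $F\pm\sqrt\Delta\,x_i$, chosen by a fair coin. Each cloud update multiplies $x_i$ by a deterministic factor in $[1-1/L_i,1]$. By (20) with $cH$ in place of $c$, a type-$i$ update also adds an independent symmetric term of magnitude at least $\alpha\Gamma\sqrt\Delta/3$.

Give type $i$ to the jobs with $T-t\in[L_i/2,L_i)$, give type 1 to all others, and repeat periodically. This interval contains at least $L_i/4$ integers, and $(1-1/L_i)^{2L_i}\ge1/16$. Hence $\lambda_i\mathbb Ex_i^2\gtrsim\alpha\Gamma\Delta$ at time $T$, for every $i$. So $\mathcal E\gtrsim\alpha\Gamma\Delta J$.

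If $J=0$, use one coordinate of curvature $\mu$ and perturb it at every update. Its limiting expected loss is

$$
\frac\mu2\cdot\frac{\alpha^2\Gamma^2\Delta}{1-(1-\alpha\mu\Gamma)^2}\ge\frac{\alpha\Gamma\Delta}4 .
$$

This completes (d).

For (e), HiFL with one client, $\alpha=1$ and $\tau=0$ is SGD. Repeat the last construction with single gradient steps in place of cloud updates, using the noise $\pm\sigma$ in coordinate $i$ for a step of type $i$. The roles of $(\Gamma,B,\Delta)$ are played by $(\eta,\beta,\sigma^2)$, which gives $\mathcal E\gtrsim\eta\sigma^2\Lambda(\beta/\mu)$. ∎

## References

[1] Q. Wu, X. Chen, T. Ouyang, Z. Zhou, X. Zhang, S. Yang, and J. Zhang. HiFlash: Communication-efficient hierarchical federated learning with adaptive staleness control and heterogeneity-aware client-edge association. arXiv:2301.06447, 2023.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

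[3] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief. Client-edge-cloud hierarchical federated learning. *IEEE ICC*, 2020.

[4] C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

[5] S. Wang et al. Adaptive federated learning in resource constrained edge computing systems. *IEEE JSAC*, 2019.

[6] B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. arXiv:2006.04735, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. arXiv:2111.03741, 2021.

[8] K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.

[9] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

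[10] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.

[11] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[12] K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

[13] A. Koloskova, S. U. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.

[14] C. Iakovidou and K. Kim. Asynchronous federated stochastic optimization for heterogeneous objectives under arbitrary delays. arXiv:2405.10123, 2024.

[15] A. Mahran, A. Maranjyan, and P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

[16] P. Mitra and S. Ulukus. Timely asynchronous hierarchical federated learning: Age of convergence. arXiv:2306.12400, 2023.

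[17] K. Wang and C. W. Tan. Hierarchical asynchronous federated learning over space-air-ground integrated networks. arXiv:2611.01025, 2026.

[18] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

[19] L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.

[20] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[21] Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.

[22] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. arXiv:1812.05217, 2018.

[23] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.

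[24] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
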